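\documentclass[10pt,conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\bF{\mathbf{F}}
\def\bW{\mathbf{W}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\IXm{\mathbf{I}(X_{[m]})}

\title{Omnivocality in the Source Model: \\ A Short Proof of a Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Mukherjee, Kashyap and
Sankarasubramaniam on secret key generation from a finite-alphabet i.i.d.\
source with three or more terminals. The theorem says that if the partition
into singletons is the unique minimizer in the formula for secret key capacity,
then every terminal must communicate for capacity to be achieved. Our proof is
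one double count of the terms in the chain rule, together with Fano's
inequality. It allows any number of rounds of communication, and either strong
or weak secrecy. The only coding result that we quote is the standard
achievability theorem for the unrestricted model.
\end{abstract}

\section{Introduction} \label{sec:intro}

Our setting is the multiterminal source model introduced by Csisz\'ar and
Narayan \cite{CN04}. Each of $m$ terminals sees one component of a
finite-alphabet i.i.d.\ source. The terminals hold a public discussion, at the
end of which they should all possess a secret key (SK) about which the
discussion reveals almost nothing. The best possible key rate, called the SK
capacity, is given by a minimum over partitions of the set of terminals
\cite{CN04,CZ10}. Mukherjee, Kashyap and Sankarasubramaniam
\cite[Theorem~4]{MKS14} proved that if $m \ge 3$ and only the partition into
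singletons attains this minimum, then achieving capacity requires the
discussion to be \emph{omnivocal}, meaning that no terminal stays silent. Our
aim is to prove their theorem as simply as possible.

The original proof, like the one in the journal version \cite{MKS16}, starts
from the theorem of Gohari and Anantharam \cite[Theorem~6]{GA10}, which gives
the SK capacity with silent terminals as a linear program. Three lemmas then
simplify the program, bound its value, and compare the bound with the SK
capacity. Zhang et al.\ \cite{ZLL15} later gave conditions for individual
terminals that imply the theorem. They and Chan et al.\ \cite{Chan15} also
found that its converse, proved in \cite{MKS14} for $m=3$, fails in general;
see the accounts in \cite{MKS16,CMKZ18}. We do not treat the converse here.

The shortest earlier route that we know of is to bound the key rate by the
normalized total correlation of the terminals that talk. This is the partition
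bound of \cite{CN04} applied to a smaller source, and it is also a case of
\cite[Theorem~4.1]{CMKZ17}. That bound contains the difficulty, so its proof
must be counted as part of the argument. It is usually obtained from two
separate estimates. One is a lemma on interactive communication
\cite[Lemma~B.1]{CN08}, \cite[Lemma~A.1]{CMKZ17}, and the other bounds the key
by the correlation that remains after the discussion. Narayan's converse in
\cite[Theorem~7]{TW13} has this form, as does \cite[Appendix~A]{CMKZ17}.
Another method \cite{TW15} shows that discussion preserves independence, and
then reduces key agreement to hypothesis testing.

Our proof needs none of these intermediate results. We put the transmissions,
the key, and the observations of the talking terminals into one list, and
expand the entropy of each of these observations along the list. Every entry
is counted at least once, and the key is counted $m-1$ times. The theorem can
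be read off from this count.

The ingredients have a history. The idea of expanding entropy along the
transmissions, the key and the observations comes from the converse proof in
\cite{CN04}, where it serves to construct a point in the rate region for
omniscience. The way we count is that of the chain-rule proof of Shearer's
lemma (see \cite{Rad03}). The closing one-line identity also appears in the
proof of \cite[Lemma~5]{MKS14}. What we contribute is the reduction of the
whole argument to a single count, with no rate region and no auxiliary lemma.
We claim no new bound.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:omni} contains
the theorem, an example and the proof. The proof uses only the achievability
half of the capacity formula. In Section~\ref{sec:singleton}, we note that the
case needed follows directly from the omniscience scheme of \cite{CN04}.

\section{Preliminaries} \label{sec:prelim}

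We use the model and notation of \cite{MKS14}. Let $[m] = \{1,\ldots,m\}$, and
let $X_1,\ldots,X_m$ be jointly distributed random variables (rvs) with finite
alphabets, whose product we denote by $\cX$. For $A \subseteq [m]$, put
$X_A = (X_i : i \in A)$. Out of $n$ i.i.d.\ copies of $X_{[m]}$, terminal $i$
sees the sequence $X_i^n$. Logarithms are to the base~$2$.

A \emph{valid communication} is a sequence $\bF = (F_1,\ldots,F_r)$ in which
$F_j$ is sent by the terminal $i \equiv j \pmod m$, and is a function of
$X_i^n$ and $F_1,\ldots,F_{j-1}$. There is no limit on $r$ or on the lengths
of the transmissions. A terminal is \emph{silent} if all its transmissions are
constant, and $\bF$ is \emph{omnivocal} if there is no such terminal.

\begin{definition} \label{def:SK}
Let $\epsilon > 0$. A function $K$ of $X_{[m]}^n$ is an \emph{$\epsilon$-SK}
obtained from the valid communication $\bF$ if
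\begin{itemize}
\item[\emph{(i)}] $I(K;\bF) \le \epsilon$, and
\item[\emph{(ii)}] for each $i \in [m]$, some function of $(X_i^n,\bF)$ equals
$K$ with probability at least $1-\epsilon$.
\end{itemize}
For a \emph{weak $\epsilon$-SK}, condition \emph{(i)} is relaxed to
$I(K;\bF) \le n\epsilon$. In both cases, the \emph{rate} of $K$ is
$\frac1n H(K)$.
\end{definition}

A rate $R$ is \emph{achievable} if, for each $\epsilon>0$, there is an
$\epsilon$-SK, of some blocklength $n$, whose rate exceeds $R-\epsilon$. The
supremum of achievable rates is the \emph{SK capacity} $C([m])$. We say that
$R$ is \emph{achievable without omnivocality} if, for each $\epsilon > 0$, a
weak $\epsilon$-SK of rate exceeding $R-\epsilon$ can be obtained from a
communication in which some terminal is silent. The silent terminal may depend
on $\epsilon$. Every $\epsilon$-SK is a weak $\epsilon$-SK, so an upper bound on
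these rates applies under both notions of secrecy.

For a partition $\cP$ of $[m]$ with at least two cells, let
\begin{equation} \label{eq:Delta}
\Delta(\cP) \triangleq \frac{1}{|\cP|-1}
\biggl[\sum_{A \in \cP} H(X_A) - H(X_{[m]})\biggr].
\end{equation}
The capacity formula \cite{CN04}, \cite[Theorem~1.1]{CZ10} reads
\begin{equation} \label{eq:cap}
C([m]) = \IXm \triangleq \min_{\cP} \Delta(\cP).
\end{equation}
We will use only the inequality $C([m]) \ge \IXm$.

Finally, we record the form of Fano's inequality that we need. A weak
$\epsilon$-SK $K$ takes at most $|\cX|^n$ values. Hence, for
$\epsilon \le \frac12$ and each $i \in [m]$, condition (ii) gives
\begin{equation} \label{eq:fano}
H(K \mid X_i^n,\bF) \le n\delta, \qquad
\delta \triangleq h(\epsilon) + \epsilon \log|\cX|,
\end{equation}
where $h$ is the binary entropy function. Note that $\delta$ does not depend on
$n$, and tends to $0$ with $\epsilon$.

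\section{Omnivocal Communication} \label{sec:omni}

Let $\cS = \bigl\{\{1\},\ldots,\{m\}\bigr\}$ be the \emph{singleton partition}.
It is a \emph{minimizer} for $\IXm$ if it attains the minimum in
\eqref{eq:cap}, and the \emph{unique minimizer} if no other partition does. For
$m \ge 3$, define
\begin{equation} \label{eq:gamma}
\gamma \triangleq \frac{1}{m-2} \, \min_{u \in [m]}
\bigl[ I(X_u ; X_{[m]\setminus\{u\}}) - \Delta(\cS) \bigr].
\end{equation}
We state the theorem with the loss in rate made explicit.

\begin{theorem}[\cite{MKS14}, Theorem~4] \label{th:main}
Let $m \ge 3$, and suppose that $\cS$ is the unique minimizer for $\IXm$. Then
$\gamma > 0$, and every rate achievable without omnivocality is at most
$C([m]) - \gamma$. In particular, SK capacity cannot be achieved unless all
terminals communicate.
\end{theorem}

We first illustrate the statement with the example considered in \cite{MKS14},
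the pairwise independent network (PIN) model on the complete graph. Each pair
of terminals shares a uniform bit, the bits are independent, and $X_i$ consists
of the $m-1$ bits held by terminal $i$. The bracket in \eqref{eq:Delta} is then
the number of pairs separated by $\cP$, namely,
\[
\frac12 \sum_{A \in \cP} |A|(m-|A|) \ \ge \ \frac12 \sum_{A \in \cP} (m-|A|)
\ = \ \frac m2 (|\cP|-1).
\]
Equality holds exactly when every cell is a singleton. So $\cS$ is the unique
minimizer, $C([m]) = m/2$, and for $m \ge 3$ we get $\gamma = 1/2$. Silencing
any one terminal thus costs at least half a bit of key rate.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The mutual information in \eqref{eq:gamma} is the value of $\Delta$ at the
partition $\bigl\{\{u\},[m]\setminus\{u\}\bigr\}$, which differs from $\cS$
because $m \ge 3$. Hence $\gamma > 0$.

Let $K$ be a weak $\epsilon$-SK, $\epsilon \le \frac12$, obtained from a
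communication $\bF$ in which terminal $u$ is silent. Put
$T = [m]\setminus\{u\}$, and form the list
\[
\bW = \bigl(F_1,\ldots,F_r,\ K,\ X_{i_1}^n,\ldots,X_{i_{m-1}}^n\bigr),
\]
where $i_1,\ldots,i_{m-1}$ are the elements of $T$. Write $W_j$ for its $j$th
entry and $W_{<j}$ for the entries before it.

Since $u$ is silent, each entry $W_j$ with $j \ne r+1$ is a function of
$(X_i^n,W_{<j})$ for \emph{some} $i \in T$. For that $i$,
\begin{equation} \label{eq:some}
I(X_i^n; W_j \mid W_{<j}) = H(W_j \mid W_{<j}).
\end{equation}
For the entry $W_{r+1} = K$ and \emph{every} $i \in T$, \eqref{eq:fano} gives
\begin{equation} \label{eq:every}
I(X_i^n; K \mid \bF) \ge H(K \mid \bF) - n\delta.
\end{equation}
Now expand $nH(X_i) = I(X_i^n;\bW)$ by the chain rule, and sum over $i \in T$.
All the terms are non-negative, and we keep only those in \eqref{eq:some} and
\eqref{eq:every}:
\begin{align}
n & \sum_{i \in T} H(X_i)
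   = \sum_j \sum_{i \in T} I(X_i^n; W_j \mid W_{<j}) \notag \\
&\ge \sum_{j \ne r+1} H(W_j \mid W_{<j})
   + (m-1)\bigl[H(K \mid \bF) - n\delta\bigr] \notag \\
&= H(\bW) + (m-2) H(K \mid \bF) - (m-1)n\delta. \label{eq:count}
\end{align}
The list contains $X_T^n$, so $H(\bW) \ge nH(X_T)$. Therefore,
\begin{align*}
\tfrac{m-2}{n} H(K \mid \bF) - (m-1)\delta
&\le \sum_{i \in T} H(X_i) - H(X_T) \\
&= (m-1)\Delta(\cS) - I(X_u;X_T) \\
&\le (m-2)\bigl[\Delta(\cS) - \gamma\bigr].
\end{align*}
The equality comes from adding and subtracting $H(X_u) - H(X_{[m]})$, and the
last step is \eqref{eq:gamma}. Divide by $m-2$, and use
$H(K) \le H(K \mid \bF) + n\epsilon$ and $\frac{m-1}{m-2} \le 2$, to get
\[
\tfrac1n H(K) \le \Delta(\cS) - \gamma + \epsilon + 2\delta.
\]
This bound does not depend on $n$, $\bF$ or $u$. Since
$\Delta(\cS) = \IXm \le C([m])$, letting $\epsilon \to 0$ proves the theorem.
\end{IEEEproof}

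\medskip

The same count shows how much each terminal has to say. If $u$ is not silent,
then \eqref{eq:some} is still available for all entries other than $K$ and the
transmissions of $u$. So \eqref{eq:count} holds with
\[
s_u \triangleq \sum_{j \le r:\ j \equiv u \ (\mathrm{mod}\ m)}
H(F_j \mid F_1,\ldots,F_{j-1})
\]
subtracted from the lower bound. If $K$ has rate greater than
$\Delta(\cS) - \epsilon$, then $\frac1n H(K \mid \bF) > \Delta(\cS)-2\epsilon$,
and we obtain
\[
\tfrac1n s_u \ge I(X_u;X_T) - \Delta(\cS) - 2(m-2)\epsilon - (m-1)\delta.
\]
This recovers a case of \cite[Theorem~4.1]{CMKZ17}. In the complete graph PIN
model, the right-hand side tends to $(m-2)/2$ as $\epsilon \to 0$. Since
$\sum_u s_u = H(\bF)$, achieving capacity in that model takes communication of
total rate at least $m(m-2)/2$, as is known from \cite{MKS16}.

\section{Singleton Partitions} \label{sec:singleton}

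The proof above took one fact from \eqref{eq:cap}, namely that
$C([m]) \ge \Delta(\cS)$ when $\cS$ is a minimizer. The general formula rests on
a submodularity argument \cite{CZ10}, but this case does not. It needs only the
following direct coding theorem, in which the terminals learn the whole source
through Slepian--Wolf coding and then extract a key from it.

\begin{theorem}[\cite{CN04}, direct parts of Proposition~1 and Theorem~1]
\label{th:direct}
Suppose that $R_1,\ldots,R_m$ satisfy
$\sum_{i \in B} R_i \ge H(X_B \mid X_{B^c})$ for every non-empty
$B \subsetneq [m]$. Then $C([m]) \ge H(X_{[m]}) - \sum_{i=1}^m R_i$.
\end{theorem}

When $\cS$ is a minimizer, suitable rates can be written down. We claim no
novelty for the calculation, which uses the partitions $\cP_B$ of
\cite[Section~IV]{MKS14}.

\begin{proposition} \label{prop:ach}
If $\cS$ is a minimizer for $\IXm$, then the rates
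$R_i = H(X_i) - \Delta(\cS)$ satisfy the hypothesis of
Theorem~\ref{th:direct}, and give $C([m]) \ge \Delta(\cS)$.
\end{proposition}

\begin{IEEEproof}
For non-empty $B \subsetneq [m]$, let $\cP_B$ be the partition whose cells are
$B^c$ and the singletons $\{i\}$, $i \in B$. It has $|B|+1$ cells, so by
\eqref{eq:Delta},
\[
\sum_{i \in B} R_i - H(X_B \mid X_{B^c})
= |B| \, \bigl[\Delta(\cP_B) - \Delta(\cS)\bigr] \ge 0.
\]
Moreover,
$H(X_{[m]}) - \sum_{i=1}^m R_i = m\Delta(\cS) - (m-1)\Delta(\cS) = \Delta(\cS)$.
\end{IEEEproof}

\medskip

Thus, Theorem~\ref{th:main} depends only on Theorem~\ref{th:direct}, Fano's
inequality and the basic properties of entropy.

\end{document}
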